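\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\sm}{\smallsetminus}
\newcommand{\res}[1]{{\restriction}_{#1}}
\newcommand{\sem}[1]{\ensuremath{\mathit{#1}}}
\newcommand{\na}{\sem{na}}
\newcommand{\gr}{\sem{gr}}
\newcommand{\cft}{\sem{cf2}}
\newcommand{\stgt}{\sem{stg2}}
\newcommand{\tfcf}{\sem{tfcf2}}
\newcommand{\tfstg}{\sem{tfstg2}}
\newcommand{\pcf}{\sem{pcf2}}
\newcommand{\sstg}{\sem{sstg2}}
\newcommand{\tfs}{\sem{tf\sigma2}}
\newcommand{\sst}{\sem{s\sigma2}}
\DeclareMathOperator{\Rej}{Rej}
\DeclareMathOperator{\Und}{Und}

\begin{document}
\title{Directional extensions of cf2 and stage2 to all argumentation frameworks}
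\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Directional extensions of cf2 and stage2}
\institute{}
\maketitle

\begin{abstract}
On finite argumentation frameworks (AFs), the SCC-recursive semantics \cft{} and \stgt{} always have extensions and are directional. Their known infinite versions lose both properties.

We recover both on all AFs, together with I-maximality, weak reinstatement and CF-reinstatement. The construction works for every base semantics that selects naive extensions and selects at least one on each finite AF. The resulting extensions need not be naive, and this is unavoidable. For \cft{} we also remove the recursion: it is the preferred semantics of a weakened notion of admissibility. Next, we consider all conflict-free semantics that always have extensions, equal \cft{} on finite AFs, and equal the naive semantics on strongly connected AFs. We determine exactly which combinations of six Baroni--Giacomin criteria, all met by finite \cft{}, such a semantics can meet. There are three maximal ones. Finally, for transfinite \stgt{} on computable AFs of bounded degree, existence is $\Sigma^1_2$-complete and directionality is $\Pi^1_3$-complete. On one such AF, directionality holds if and only if every real is constructible.
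\end{abstract}

\section{Introduction}

An \emph{argumentation framework} (AF), in the sense of Dung \cite{Dung}, is a directed graph of arguments and attacks. A \emph{semantics} selects the sets of arguments, called \emph{extensions}, that may be accepted together. The semantics \cft{} of Baroni and Giacomin \cite{BG03} and \stgt{} of Dvo\v r\'ak and Gaggl \cite{DG} do so one strongly connected component (SCC) at a time, following the schema of Baroni, Giacomin and Guida \cite{BGG}. A main purpose of this schema is \emph{directionality}: the status of an argument should depend only on the arguments from which it can be reached.

Infinite AFs arise as soon as arguments are generated by a logic program or a deductive system, and there the schema breaks down. Baumann and Spanring \cite{BS} showed that the recursion need not terminate. Andrews and San Mauro \cite{AS} offered two repairs. Their semantics \tfcf{} and \tfstg{} continue the recursion through the ordinals, while \sem{cf1.5} and \sem{stg1.5} stop it after one step. They single out directionality as a central requirement, and show that all four semantics violate it and can have no extension. They recover both properties for \sem{cf1.5} and \sem{stg1.5} on finitary AFs. These two semantics, however, can omit grounded arguments even from extensions of finite AFs.

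This leaves a basic question. Are the failures due to the particular definitions, or must every infinite version of \cft{} and \stgt{} lose some of the properties for which they were designed? We answer it for the criteria of Baroni and Giacomin \cite{BG07} examined in \cite{AS}.

First, directionality can be restored on all AFs, of any cardinality. We define semantics \pcf{} and \sstg{} that agree with \cft{} and \stgt{} on finite AFs and retain every transfinite extension. They always have extensions and satisfy directionality, I-maximality, weak reinstatement and CF-reinstatement (Theorems \ref{thm:pcf} and \ref{thm:general}). Thus \stgt{} can keep every one of the criteria that it meets on finite AFs. The new semantics may leave arguments undecided, as any directional, conflict-free semantics that always has extensions sometimes must. The definition of \pcf{} uses no recursion, ordinals or fixed points. It is also canonical: its extensions are the maximal sets that become \tfcf{} extensions however the undecided arguments are resolved (Theorem \ref{thm:canonical}).

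Second, \cft{} cannot keep all of its criteria. On finite AFs it also has two forms of skepticism adequacy. Consider any conflict-free semantics that always has extensions, equals \cft{} on finite AFs, and keeps the naive base case on strongly connected AFs. We show that exactly two minimal combinations of criteria are impossible for such a semantics (Theorem \ref{thm:classification} and Table \ref{table}).

Third, one might prefer to keep \tfstg{} and describe the finitary AFs on which it is directional. We show that this class is $\Pi^1_3$-complete, and that membership in it can be changed by forcing, even for computable AFs of bounded degree (Theorem \ref{thm:complexity}). By contrast, the standard problems for admissible, complete and stable semantics are arithmetical on computably finitary AFs \cite{ASfin}. Xu and Luo \cite{XL} treat grounded and preferred semantics in that setting, and state a $\Sigma^1_2$-completeness result for uniqueness of preferred extensions.

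Our constructions follow Dung's passage from stable to preferred semantics, and our proofs use the operator of Gaggl and Woltran \cite{GW}. Other weakenings of admissibility include cogency \cite{BT}, weak admissibility \cite{BBU} and tenability \cite{ASS}. Like ours, they disregard self-attacking attackers. Their aim is to obtain new behavior on finite AFs, whereas ours reproduces \cft{} there.

\section{Background}\label{sec:background}

\subsection{Logic background}

We work in ZFC. The least fixed point of a monotone operator $\Gamma$ on a power set is the least $D$ with $\Gamma(D)\subseteq D$. It is reached by iterating $\Gamma$ from $\emptyset$, with unions at limit stages.

A \emph{tree} is a prefix-closed subset of $\nat^{<\nat}$. It is \emph{well-founded} if it has no infinite path. We write $\varepsilon$ for the empty string and $ti$ for $t$ followed by $i$. A \emph{tree of triples} $\T$ is a set of triples $(\xi,\eta,t)$ of strings of equal length, with $\xi,\eta$ binary, that is closed under simultaneous prefixes. For $x,y\in2^\nat$, let $\T(x,y)$ be the tree of those $t$ for which $(\xi,\eta,t)\in\T$ for some prefixes $\xi$ of $x$ and $\eta$ of $y$.

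Section \ref{sec:finitary} uses two classical theorems of ZFC \cite[Chapter 25]{Jech}:
\begin{itemize}
\item Every $\Pi^1_1$ relation $P(n,x,y)$ has the form ``$\T_n(x,y)$ is well-founded'' for uniformly computable trees of triples $\T_n$.
\item The set of constructible elements of $2^\nat$ is $\Sigma^1_2$.
\end{itemize}

\subsection{Argumentation theoretic background}

Let $\F=(A,R)$ be an AF. We write $a\att b$ for $(a,b)\in R$, and $a\leftrightarrow b$ for a mutual attack. For $S\subseteq A$, the set $S^+$ consists of the arguments attacked by $S$, and $S^-$ of those that attack $S$. The \emph{subframework} induced on $B\subseteq A$ is $\F\res B$. A set $U$ is \emph{unattacked} if $U^-\subseteq U$. A nonempty set is \emph{strongly connected} if each member has a directed path to every other member within the set. The SCCs are the maximal such sets.

A set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. It \emph{defends} $a$ if $\{a\}^-\subseteq S^+$. A conflict-free set is \emph{admissible} if it defends its members, and \emph{stable} if its \emph{range} $S\cup S^+$ is $A$. The \emph{preferred} extensions are the maximal admissible sets. The \emph{naive} extensions, forming $\na(\F)$, are the maximal conflict-free sets. The \emph{stage} extensions are the conflict-free sets of maximal range. The \emph{grounded} extension $\gr(\F)$ is the least set containing every argument that it defends; it is admissible.

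A \emph{base semantics} is a semantics $\sigma$ such that $\sigma(\F)\subseteq\na(\F)$ for all $\F$ and $\sigma(\F)\neq\emptyset$ for finite $\F$. Put $D_S(X)=X\cap(S\sm X)^+$. On finite AFs, $\sigma2$ is defined recursively. If $\F$ is strongly connected, then $\sigma2(\F)=\sigma(\F)$. Otherwise, $S\in\sigma2(\F)$ iff $S\cap X\in\sigma2(\F\res{X\sm D_S(X)})$ for every SCC $X$. The naive and stage bases give \cft{} and \stgt{}.

\begin{definition}[\cite{GW,DG,AS}]
For conflict-free $S$ and $D\subseteq A$, let
\[
\Gamma_S(D)=\{a:(\exists s\in S)(s\att a\text{ and }\F\res{A\sm D}\text{ has no path from }a\text{ to }s)\}.
\]
Let $\Delta_S$ be the least fixed point of $\Gamma_S$. The \emph{$S$-components} are the SCCs of $\F\res{A\sm\Delta_S}$. A conflict-free set $S$ belongs to $\tfs(\F)$ iff $S\cap C\in\sigma(\F\res C)$ for every $S$-component $C$.
\end{definition}

By \cite[Appendix A]{AS}, the naive and stage bases give \tfcf{} and \tfstg{}. Since $\Delta_S\subseteq S^+$, every \tfs{} extension is naive. Also, $S\subseteq T$ implies $\Delta_S\subseteq\Delta_T$. The following facts are proved in Appendix \ref{app:background}.

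\begin{lemma}\label{lem:basic}
In (a) and (b), let $S$ be conflict-free.
\begin{enumerate}
\item[(a)] A strongly connected set $W$ with no attacker in $S\sm W$ is contained in an $S$-component. No $S$-component $C$ has an attacker in $S\sm C$.
\item[(b)] Let $D_0\subseteq\Delta_S$, and let $B$ be a union of SCCs of $\F\res{A\sm D_0}$ with no attacker in $S\sm B$. Then $\Delta_S\cap B$ equals $\Delta_{S\cap B}$ computed in $\F\res B$. The $S$-components meeting $B$ are exactly the $(S\cap B)$-components of $\F\res B$. In particular, this holds for every unattacked $B$.
\item[(c)] For any $S\subseteq A$, we have $S\in\tfs(\F)$ iff $S\cap X\in\tfs(\F\res{X\sm D_S(X)})$ for every SCC $X$.
\end{enumerate}
\end{lemma}

By (a), $\tfs=\sigma$ on strongly connected AFs. Hence, by (c), $\tfs=\sigma2$ on finite AFs. Finite AFs have $\sigma2$ extensions, by induction on size, treating the SCCs in topological order.

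Write $\G\sqsubseteq\F$ if $\F$ arises from $\G$ by making some attacks mutual. A semantics is \emph{conflict-free} if all its extensions are. It satisfies \emph{existence} if every AF has an extension.

\begin{definition}[Baroni--Giacomin \cite{BG07}]\label{def:criteria}
A semantics $\tau$ satisfies the following criteria if the stated conditions hold for all AFs.
\begin{itemize}
\item \textbf{I-maximality} (I): no extension properly contains another.
\item \textbf{Weak reinstatement} (WR): every extension contains $\gr(\F)$.
\item \textbf{CF-reinstatement} (CF): if an extension $S$ defends $a$ and $S\cup\{a\}$ is conflict-free, then $a\in S$.
\item \textbf{Directionality} (D): $\tau(\F\res U)=\{S\cap U:S\in\tau(\F)\}$ for all unattacked $U$.
\item \textbf{Elementary skepticism adequacy} (ES): if $\G\sqsubseteq\F$, then $\bigcap\tau(\F)\subseteq\bigcap\tau(\G)$.
\item \textbf{Weak skepticism adequacy} (WS): if $\G\sqsubseteq\F$, then every member of $\tau(\G)$ contains a member of $\tau(\F)$.
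\end{itemize}
\end{definition}

On finite AFs, \cft{} meets all six criteria, and \stgt{} meets exactly the first four \cite{BG07,DG,AS}. Full reinstatement, the other criterion considered in \cite{AS}, fails for both on a 3-cycle.

\section{Directionality in the infinite setting}\label{sec:semantics}

Call a semantics \emph{well-behaved} if it is conflict-free and satisfies existence, I, WR, CF and D. Such a semantics cannot always return naive sets.

\begin{example}\label{ex:yablo}
Let $\Y$ have arguments $a_i$ for $i\in\nat$, with $a_j\att a_i$ iff $j>i$. This is Yablo's paradox \cite{Yablo}, used in \cite{AS} to refute existence. A conflict-free set has at most one element, so it misses some tail $\{a_i:i\geq n\}$. Tails are unattacked. Hence every conflict-free semantics with existence and D has the extension $\emptyset$ on some tail of $\Y$.
\end{example}

We therefore need a notion of partial extension. A conflict-free set $S$ \emph{rejects} the arguments in $S^+\cup S^-$ and the self-attacking arguments. Let $\Rej(S)$ be the set of rejected arguments, and let $\Und(S)=A\sm(S\cup\Rej(S))$ be the set of \emph{undecided} ones. Thus $S$ is naive iff $\Und(S)=\emptyset$. A \emph{challenger} of $S$ is an argument in $S^-\sm S^+$ that does not attack itself.

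\subsection{Maximal partial extensions}

Suppose that each AF $\F$ is assigned a family $\Pa(\F)$ of conflict-free sets. Consider the following conditions.
\begin{enumerate}
\item[(P1)] Every conflict-free union of members of $\Pa(\F)$, including the empty union, belongs to $\Pa(\F)$.
\item[(P2)] If $U$ is unattacked, then $\Pa(\F\res U)\subseteq\Pa(\F)$, and $S\cap U\in\Pa(\F\res U)$ for all $S\in\Pa(\F)$.
\item[(P3)] If $S\in\Pa(\F)$ defends $a$ and $S\cup\{a\}$ is conflict-free, then $S\cup\{a\}\in\Pa(\F)$.
\item[(P4)] Each challenger of $S\in\Pa(\F)$ attacks a member of $S$ in its own $S$-component.
\end{enumerate}
Condition (P4) alone gives, for $S\in\Pa(\F)$ and unattacked $U$:
\begin{equation}\label{eq:local}
\text{if $S$ rejects $a\in U$, then $S\cap U$ rejects $a$ in $\F\res U$.}
\end{equation}
Indeed, $U$ contains every attacker of $a$ and every strongly connected set containing $a$.

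\begin{lemma}\label{lem:maximal}
Assume (P1)--(P4). Then every member of $\Pa(\F)$ lies in a maximal member, and the semantics that selects the maximal members is well-behaved.
\end{lemma}

\begin{proof}
Zorn's lemma and (P1) give the first claim and existence. I-maximality is clear, and CF follows from (P3).

For D, let $U$ be unattacked and $S$ maximal in $\Pa(\F)$. Suppose that $S\cap U\subseteq T\in\Pa(\F\res U)$. By (\ref{eq:local}), $S$ rejects no member of $T$, so $S\cup T$ is conflict-free. By (P1) and (P2) it belongs to $\Pa(\F)$, whence $T\subseteq S$. So $S\cap U$ is maximal in $\Pa(\F\res U)$. Conversely, a maximal $T\in\Pa(\F\res U)$ lies in a maximal $S\in\Pa(\F)$, and (P2) gives $S\cap U=T$.

For WR, let $S$ be maximal. We show, by induction on the stage at which $a$ enters $\gr(\F)$, that $a\in S$ and $\{a\}^-\subseteq\Delta_S$. Let $b\att a$. Then some $g$ of an earlier stage attacks $b$. Since $g\in S$, we have $b\neq g$. Every path from $b$ to $g$ therefore meets $\{g\}^-\subseteq\Delta_S$, and so $b\in\Delta_S$.

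Since $\Delta_S\cap S=\emptyset$, it follows that $a\notin S^+$, and hence $a\notin\Delta_S$. So $a$ does not attack itself, and its $S$-component is $\{a\}$. By (P4), $a$ does not attack $S$. As $S$ defends $a$, condition (P3) gives $a\in S$.\qed
\end{proof}

\subsection{Admissibility instead of recursion}

An admissible set has no challengers. We allow a challenger when its attack lies in a strongly connected set that is protected from outside.

\begin{definition}
Let $S$ be conflict-free and let $a$ be a challenger of $S$. A \emph{shield} for $S$ against $a$ is a strongly connected set $W\subseteq S\cup\Rej(S)$ such that:
\begin{itemize}
\item $a\in W$, and $a$ attacks a member of $S\cap W$;
\item every attacker of $W$ outside $W$ is rejected by $S$ or attacks $a$.
\end{itemize}
A conflict-free set is \emph{shielded} if it has a shield against each of its challengers. Let $\pcf(\F)$ consist of the maximal shielded sets.
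\end{definition}

In the cycle $a\att b\att c\att a$, the set $\{b\}$ is shielded, with the whole cycle as shield against $a$. In $\Y$, only $\emptyset$ is shielded. The counterexample to directionality in \cite{AS} adds to $\Y$ a pair $x\leftrightarrow y$, with $x$ attacking every $a_i$. There \tfcf{} returns only $\{x\}$, while \pcf{} returns $\{x\}$ and $\{y\}$.

We use two observations repeatedly. A shield $W$ has no attacker in $S\sm W$, because members of $S$ are not rejected and do not attack $a$. Also, shields \emph{persist}: if $T\supseteq S$ is conflict-free and $a$ challenges both sets, then a shield for $S$ against $a$ is one for $T$.

\begin{lemma}\label{lem:total}
A set is a \tfcf{} extension iff it is naive and shielded.
\end{lemma}

\begin{proof}
Let $S\in\tfcf(\F)$. Then $S$ is naive. A challenger $a$ lies outside $\Delta_S$, hence in an $S$-component $C$. Since $S\cap C$ is naive in $\F\res C$, the argument $a$ attacks $S\cap C$. By Lemma \ref{lem:basic}(a), the outside attackers of $C$ are not in $S$, so they are rejected. Thus $C$ is a shield.

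Conversely, let $S$ be naive and shielded. Let $C$ be an $S$-component and let $a\in C\sm S$ not attack itself. We must show that $a$ is in conflict with $S\cap C$. If some $s\in S$ attacks $a$, then $s\in C$ by Lemma \ref{lem:basic}(a). Otherwise $a$ is a challenger. By the same lemma, a shield against $a$ is contained in $C$, so $a$ attacks $S\cap C$.\qed
\end{proof}

\begin{theorem}\label{thm:pcf}
The semantics \pcf{} is well-behaved. Moreover:
\begin{enumerate}
\item[(a)] Its naive extensions are exactly the \tfcf{} extensions.
\item[(b)] Every admissible set is contained in a \pcf{} extension.
\item[(c)] It equals the naive semantics on strongly connected AFs, and the preferred semantics on acyclic AFs.
\item[(d)] If every subframework of $\F$ has a \tfcf{} extension, then $\pcf(\F)=\tfcf(\F)$. In particular, $\pcf=\cft$ on finite AFs.
\item[(e)] If $S\in\pcf(\F)$, then $\F\res{\Und(S)}$ has no unattacked SCC.
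\end{enumerate}
\end{theorem}

\begin{proof}
We check (P1)--(P4) for shielded sets. A challenger of a conflict-free union challenges one of its terms, so persistence gives (P1). If $S$ defends $a$, then every challenger of $S\cup\{a\}$ challenges $S$, which gives (P3). Every shield lies in an $S$-component by Lemma \ref{lem:basic}(a). This gives (P4), and hence (\ref{eq:local}).

For (P2), let $U$ be unattacked. A shielded set of $\F\res U$ has the same challengers in $\F$, and its shields gain no attackers. So it is shielded in $\F$. Now let $S$ be shielded in $\F$. A challenger $a$ of $S\cap U$ in $\F\res U$ also challenges $S$. A shield against $a$ lies in $U$, as do its attackers. By (\ref{eq:local}), it is a shield for $S\cap U$ in $\F\res U$. Thus Lemma \ref{lem:maximal} applies.

Part (a) follows from Lemma \ref{lem:total}. Part (b) holds because admissible sets are shielded. In a strongly connected AF, all naive sets are \tfcf{} extensions and so are shielded; they are then exactly the maximal shielded sets. An acyclic AF has no shields and no self-attacks, so its shielded sets are its admissible sets. This proves (c).

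For (d) and (e), let $S\in\pcf(\F)$ and $B=\Und(S)$. We claim that every shielded set $E$ of $\F\res B$ is empty. The set $S\cup E$ is conflict-free. Let $a$ challenge it. If $a\in\Rej(S)$, then $a$ challenges $S$, and the shield persists. Otherwise $a\in B$, and $a$ challenges $E$ in $\F\res B$. A shield there is a shield for $S\cup E$ in $\F$: its attackers outside $B$ cannot lie in $S$, so they are rejected. Hence $S\cup E$ is shielded, and maximality gives $E=\emptyset$.

No member of $B$ attacks itself. So if $B\neq\emptyset$, any \tfcf{} extension of $\F\res B$ is a nonempty shielded set. Under the hypothesis of (d), it follows that $S$ is naive, and (a) applies. Likewise, a naive extension of an unattacked SCC of $\F\res B$ would be nonempty, and shielded in $\F\res B$ by (c) and (P2). This proves (e).\qed
\end{proof}

By (e), an argument is left undecided only if it lies below an infinite regress of SCCs of the undecided part. Below a fully decided part of the AF, the usual recursion remains valid. We state this as a splitting property, in the style of Baumann \cite{Baumann}.

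\begin{proposition}
Let $U$ be unattacked, $S_1\in\tfcf(\F\res U)$, and $B=A\sm(U\cup S_1^+)$. The \pcf{} extensions $S$ of $\F$ with $S\cap U=S_1$ are exactly the sets $S_1\cup S_2$ with $S_2\in\pcf(\F\res B)$.
\end{proposition}

\begin{proof}
The set $S_1$ is shielded in $\F$, has no conflict with $B$, and rejects everything outside $S_1\cup B$. So its conflict-free supersets are the sets $S=S_1\cup S_2$ with $S_2\subseteq B$ conflict-free. It suffices to show that $S$ is shielded in $\F$ iff $S_2$ is shielded in $\F\res B$.

A challenger of $S$ outside $B$ challenges $S_1$, so there is a shield against it. Within $B$, the sets $S$ and $S_2$ have the same challengers and reject the same arguments. Fix a challenger $a\in B$. A shield against $a$ in $\F\res B$ is one in $\F$, since $S_1$ rejects all its new attackers. Conversely, a shield $W$ against $a$ in $\F$ misses $U$, since $a$ has no path into $U$. As $W$ has no attacker in $S\sm W$, it also misses $S_1^+$. So it is a shield in $\F\res B$.\qed
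\end{proof}

The next theorem shows that the definition of a shield is determined by \tfcf{}. Let $S$ be conflict-free and $Z\subseteq\Und(S)$. Form $\F_Z$ by deleting the arguments in $\Und(S)\sm Z$ and all attacks on members of $Z$. This resolves the undecided arguments by stipulation: those in $Z$ become unassailable and the others are withdrawn. Quantifying over $Z$ is a form of supervaluation \cite{vF}.

\begin{theorem}\label{thm:canonical}
A conflict-free set $S$ is shielded iff $S\cup Z\in\tfcf(\F_Z)$ for every $Z\subseteq\Und(S)$.
\end{theorem}

\begin{proof}
In $\F_Z$, the set $S\cup Z$ is naive and rejects exactly $\Rej(S)$. By Lemma \ref{lem:total}, it is a \tfcf{} extension iff it is shielded there.

Suppose that $S$ is shielded. A challenger of $S\cup Z$ in $\F_Z$ challenges $S$ in $\F$. A shield against it in $\F$ contains no undecided argument, so it remains a shield in $\F_Z$.

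For the converse, let $a$ challenge $S$, and take $Z=\Und(S)\sm\{a\}^-$. Then $a$ challenges $S\cup Z$ in $\F_Z$. Let $W$ be a shield against it. Since $W$ is strongly connected and has at least two members, it misses $Z$. Let $b\notin W$ attack $W$ in $\F$. If $b$ was deleted, then $b\att a$. Otherwise $b$ attacks $W$ in $\F_Z$, so $b\in\Rej(S)$ or $b\att a$. Thus $W$ is a shield for $S$ in $\F$.\qed
\end{proof}

On AFs without self-attacks, the same condition with stable semantics in place of \tfcf{} defines admissibility. In this precise sense, \pcf{} is to \tfcf{} what preferred semantics is to stable semantics.

\begin{remark}
On computable AFs, credulous acceptance under \pcf{} is $\Sigma^1_1$-complete, as it is for admissibility (see \cite{ASfin}). For the upper bound, guess a set containing the given argument and a sequence of shields; the check is arithmetical. For the lower bound, given a nonempty computable tree, take arguments $a_t,b_t$ for its nodes, with $a_{ti}\att b_t\att a_t$. This AF is acyclic, and $a_\varepsilon$ lies in an admissible set iff the tree has a path.
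\end{remark}

\subsection{Arbitrary base semantics}

A base such as stage imposes a condition on a component as a whole. For general bases, we therefore decide whole components at once.

\begin{definition}
Let $\sigma$ be a base semantics. A conflict-free set $S$ is \emph{$\sigma$-settled} if there is a union $V$ of $S$-components, called a \emph{domain} of $S$, such that:
\begin{itemize}
\item $S\subseteq V$ and $V^-\subseteq V\cup\Delta_S$;
\item $S\cap C\in\sigma(\F\res C)$ for every $S$-component $C\subseteq V$.
\end{itemize}
Let $\sst(\F)$ consist of the maximal $\sigma$-settled sets.
\end{definition}

In general, enlarging $S$ can break up its components. This does not happen inside a domain.

\begin{lemma}\label{lem:persist}
Let $V$ be a domain of $S$, and let $T\supseteq S$ be conflict-free. Then $S^+\subseteq V\cup\Delta_S$, $T\cap V=S$, and every $S$-component in $V$ is a $T$-component.
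\end{lemma}

\begin{proof}
If $a\in S^+\sm\Delta_S$, then its $S$-component meets $S$ by Lemma \ref{lem:basic}(a). So $a\in V$.

Let $C\subseteq V$ be an $S$-component. As $S\cap C$ is naive in $\F\res C$, we have $T\cap C=S\cap C$. Hence $T\cap V=S$. An attacker $t\in T$ of $C$ lies in $V\cup\Delta_S$, and it cannot lie in $\Delta_S\subseteq T^+$. So $t\in S$, and then $t\in C$. By Lemma \ref{lem:basic}(a), $C$ is contained in a $T$-component. Since $\Delta_S\subseteq\Delta_T$, it equals that component.\qed
\end{proof}

\begin{theorem}\label{thm:general}
For every base semantics $\sigma$, the semantics \sst{} is well-behaved. Moreover:
\begin{enumerate}
\item[(a)] $\tfs(\F)\subseteq\sst(\F)$ for every $\F$.
\item[(b)] If $\F$ is strongly connected and $\sigma(\F)\neq\emptyset$, then $\sst(\F)=\sigma(\F)$.
\item[(c)] If every subframework of $\F$ has a \tfs{} extension, then $\sst(\F)=\tfs(\F)$. In particular, $\sst=\sigma2$ on finite AFs.
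\end{enumerate}
\end{theorem}

\begin{proof}
We check (P1)--(P4). Suppose that the sets $S_i$ have domains $V_i$ and that $\bigcup_iS_i$ is conflict-free. By Lemma \ref{lem:persist}, $\bigcup_iV_i$ is a domain of this union. This gives (P1).

Let $U$ be unattacked. By Lemma \ref{lem:basic}(b), a domain in $\F\res U$ is a domain in $\F$. By the same lemma, if $V$ is a domain of $S$ in $\F$, then $V\cap U$ is a domain of $S\cap U$ in $\F\res U$. This gives (P2).

For (P3), let $S$ have domain $V$ and defend $a\notin S$, and let $T=S\cup\{a\}$ be conflict-free. By Lemma \ref{lem:persist}, $V$ is a union of $T$-components, $a\notin V$, and all attackers of $a$ lie in $V\cup\Delta_T$. So $\{a\}$ is a $T$-component. As $\sigma$ is a base semantics, $\{a\}\in\sigma(\F\res{\{a\}})$. Thus $V\cup\{a\}$ is a domain of $T$.

For (P4), a challenger of $S$ lies in $V\cup\Delta_S$ but not in $S^+$. So it lies in an $S$-component $C\subseteq V$. It attacks $S\cap C$, since that set is naive in $\F\res C$. Thus Lemma \ref{lem:maximal} applies.

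A \tfs{} extension $S$ is naive and has domain $A\sm\Delta_S$, which proves (a). In a strongly connected AF the only possible domains are $\emptyset$ and $A$, which proves (b).

For (c), let $S\in\sst(\F)$ have domain $V$. Put $B=A\sm(V\cup\Delta_S)$ and choose $E\in\tfs(\F\res B)$. Since $S^+\cup S^-\subseteq V\cup\Delta_S$, the set $T=S\cup E$ is conflict-free. Every $T$-component lies in $V$ or in $B$. Those in $V$ are $S$-components, by Lemma \ref{lem:persist}. Those in $B$ are $E$-components of $\F\res B$, by Lemma \ref{lem:basic}(b) applied to $T$ with $D_0=\Delta_S$. So $T\in\tfs(\F)$. By (a) and maximality, $S=T$.\qed
\end{proof}

\section{Which properties can be kept}\label{sec:properties}

By Theorem \ref{thm:general}, \sstg{} meets on all AFs the four criteria that \stgt{} meets on finite ones. For \cft{}, it remains to consider skepticism adequacy.

\begin{definition}
A \emph{version of \cft{}} is a conflict-free semantics that satisfies existence, equals \cft{} on finite AFs, and equals \na{} on strongly connected AFs.
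\end{definition}

\begin{theorem}\label{thm:classification}
A set of criteria from Definition \ref{def:criteria} is satisfied by some version of \cft{} iff it contains neither $\{\mathrm{D},\mathrm{WS}\}$ nor $\{\mathrm{D},\mathrm{CF},\mathrm{ES}\}$.
\end{theorem}

The negative half needs little from \cft{}. A \emph{clique} is an AF without self-attacks in which any two distinct arguments attack each other.

\begin{theorem}\label{thm:impossible}
Let $\tau$ be a conflict-free semantics with existence, such that $\emptyset$ is not an extension of any countably infinite clique. Then $\tau$ cannot satisfy both D and WS, and it cannot satisfy all of D, CF and ES.
\end{theorem}

\begin{proof}
Assume D. By Example \ref{ex:yablo}, some tail of $\Y$ has the extension $\emptyset$. Making all its attacks mutual gives a clique, all of whose extensions are nonempty. So WS fails.

Now assume CF and ES as well. We first note:
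\begin{equation}\label{eq:defend}
\text{if an extension $S$ defends $x$, and $x$ lies on no cycle, then $x\in S$.}
\end{equation}
Indeed, let $U$ consist of $x$ and all arguments with a path to $x$. By D, the set $S\cap U$ is an extension of the subframework on $U$. It defends $x$, and so does not attack $x$. Also, $x$ attacks nothing in $U$. Hence CF gives $x\in S$.

Form $\G$ from $\Y$ by adding arguments $y_i,z_i$ for $i\in\nat$ and arguments $v,w$, with the attacks
\[
a_i\att y_i\att z_i\att v\att w.
\]
Let $\F_n\sqsupseteq\G$ arise by making the attacks within $\{a_j:j\geq n\}$ mutual. This set is an unattacked clique in $\F_n$. By D, every extension of $\F_n$ meets it.

Every extension of $\F_{i+1}$ therefore attacks $a_i$, and contains $y_i$ by (\ref{eq:defend}). By ES, every extension of $\G$ contains all the $y_i$. It then defends $v$, and so contains $v$.

On the other hand, every extension of $\F_0$ contains some $a_i$. Two applications of (\ref{eq:defend}) show that it contains $z_i$ and then $w$. By ES, every extension of $\G$ contains $w$. Since $v\att w$, the AF $\G$ has no conflict-free extension, a contradiction.\qed
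\end{proof}

\begin{proof}[of Theorem \ref{thm:classification}]
Theorem \ref{thm:impossible} applies to every version of \cft{}. The maximal sets of criteria avoiding both combinations are
\[
\{\mathrm{I,WR,CF,D}\},\qquad\{\mathrm{I,WR,CF,ES,WS}\},\qquad\{\mathrm{I,WR,D,ES}\}.
\]
The first is satisfied by \pcf{}, which is a version of \cft{} by Theorem \ref{thm:pcf}. Appendix \ref{app:properties} constructs versions $\tau_1$ and $\tau_2$ satisfying the second and the third.\qed
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c||c|c|c|c|}
\hline
 & \tfcf & \sem{cf1.5} & \tfstg & \sem{stg1.5} & \pcf & \sstg & $\tau_1$ & $\tau_2$\\ \hline
Finite agreement & Y&N&Y&N& Y&Y&Y&Y\\ \hline
Existence & N&N&N&N& Y&Y&Y&Y\\ \hline
I-maximality & Y&Y&Y&Y& Y&Y&Y&Y\\ \hline
Weak reinstatement & Y&N&Y&N& Y&Y&Y&Y\\ \hline
CF-reinstatement & Y&Y&Y&Y& Y&Y&Y&N\\ \hline
Directionality & N&N&N&N& Y&Y&N&Y\\ \hline
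Elementary adequacy & Y&Y&N&N& N&N&Y&Y\\ \hline
Weak adequacy & Y&Y&N&N& N&N&Y&N\\ \hline
\end{tabular}
\caption{Properties on arbitrary AFs. The first row records equality with \cft{} or \stgt{}, as appropriate, on finite AFs. The first four columns follow from \cite{AS}.}
\label{table}
\end{table}

\section{The finitary case}\label{sec:finitary}

Instead of changing \tfstg{}, one could try to identify the AFs on which it behaves well. Say that \tfstg{} is \emph{directional on $\F$} if condition D holds for $\F$ and all its unattacked sets. Following \cite{ASfin}, an AF on $\nat$ is \emph{computable} if its attack relation is. It is \emph{computably finitary} if an algorithm returns the complete finite list of attackers of each argument. Call an AF \emph{sparse} if it is computably finitary and every argument has at most five attackers and at most five targets.

\begin{theorem}\label{thm:complexity}
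For computable AFs $\F$:
\begin{enumerate}
\item[(a)] deciding whether $\tfstg(\F)\neq\emptyset$ is $\Sigma^1_2$-complete;
\item[(b)] deciding whether \tfstg{} is directional on $\F$ is $\Pi^1_3$-complete.
\end{enumerate}
Both lower bounds hold for sparse AFs. Moreover, there is a sparse AF on which, provably in ZFC, \tfstg{} is directional iff every real is constructible.
\end{theorem}

On the last AF, directionality holds in G\"odel's constructible universe and fails once a Cohen real is added.

The proof uses three kinds of strongly connected \emph{units}. Each has an \emph{output} argument and a set of \emph{ports}, where it may be attacked from outside. A \emph{switch} is a pair of mutually attacking arguments, one of which is the output. It has no ports.

A \emph{gate} has arguments $d$ and $a_i,b_i,c_i$ for $i\in\nat$, with the attacks
\[
a_i\att c_i\att a_{i+1}\att b_i\att a_i,\qquad a_0\leftrightarrow d,\qquad d\att d.
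\]
Its ports are the $a_i$ and its output is $a_0$. It is a slight variant of the component from which Andrews and San Mauro \cite[Section 5]{AS} build a finitary AF without a \tfstg{} extension.

\begin{lemma}\label{lem:gate}
Delete a set $K$ of ports from a gate. The result has a \tfstg{} extension, and each of its \tfstg{} extensions contains $a_0$ iff $K=\emptyset$.
\end{lemma}

\begin{proof}
If $K=\emptyset$, the \tfstg{} extensions are the stage extensions. The set of all $a_i$ is stable, so the stage extensions are the stable ones. Each must attack $d$, and so contains $a_0$.

Let $K\neq\emptyset$ and $S=\{b_i,c_i:i\in\nat\}$. The only attacker of $b_i$ is $a_{i+1}$, and the only attacker of $c_i$ is $a_i$. Induction in both directions from a deleted port shows that $S$ is contained in the grounded extension, and that every remaining $a_i$ lies in $\Delta_S$. So the $S$-components are the singletons $\{b_i\}$, $\{c_i\}$ and $\{d\}$, and $S$ is a \tfstg{} extension. By Theorem \ref{thm:general}, every \tfstg{} extension contains the grounded argument $b_0$. It therefore omits $a_0$.\qed
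\end{proof}

The third unit makes the transfinite recursion test a tree for well-foundedness. The \emph{tester} has arguments $e,f,g$ and $s_t,u_t,p_{t,i},q_{t,i}$ for $t\in\nat^{<\nat}$ and $i\in\nat$. Its attacks are
\begin{gather*}
s_t\att u_t\att p_{t,0},\qquad p_{t,i}\att p_{t,i+1},\qquad p_{t,i}\att u_{ti}\att q_{t,i},\\
q_{t,i+1}\att q_{t,i},\qquad q_{t,0}\att s_t,\qquad e\leftrightarrow f,\qquad e\att g\att u_\varepsilon\att e,
\end{gather*}
together with self-attacks on $g$ and on all $u_t$, $p_{t,i}$ and $q_{t,i}$. Its ports are the $u_t$ and its output is $f$.

\begin{lemma}\label{lem:tester}
Let $H$ be a tree, and delete from the tester the ports $u_t$ with $t\notin H$. The result has a \tfstg{} extension containing $f$ iff $H$ is well-founded.
\end{lemma}

\begin{proof}
The only naive set containing $f$ is $S=\{f\}\cup\{s_t:t\in\nat^{<\nat}\}$.

Suppose that $H$ is well-founded. We show by induction on $H$ that $u_t\in\Delta_S$ for all $t\in H$. A path from $u_t$ to $s_t$ must enter $\{s_t\}\cup\{q_{t,i}:i\in\nat\}$ from some $u_{ti}$. Each $u_{ti}$ is deleted or, by induction, lies in $\Delta_S$. So $u_t\in\Delta_S$. Once all ports are removed, the only cycle other than self-attacks is $e\leftrightarrow f$. This pair is an $S$-component by Lemma \ref{lem:basic}(a), and all other $S$-components are singletons. The set $S$ restricts to a stage extension on each.

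Suppose instead that $H$ has a path $\pi$. Let $W$ consist of $e,f,g$ and, for each prefix $ti$ of $\pi$, the arguments $s_t$, $u_t$, and $p_{t,j},q_{t,j}$ for $j\leq i$. For each such prefix, these arguments form a cycle together with $u_{ti}$. So $W$ is strongly connected. It has no attacker in $S\sm W$, and hence lies in an $S$-component $C$. In $\F\res C$, replacing $f$ by $e$ keeps $S\cap C$ conflict-free, loses nothing from its range, and adds $g$. Thus $S$ is not a \tfstg{} extension.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:complexity}]
\emph{Upper bounds.} The operator $\Gamma_S$ is arithmetical, so ``$D=\Delta_S$'' is $\Pi^1_1$. So is the statement that $S$ restricts to a stage extension on each SCC of $\F\res{A\sm D}$. Quantifying over $D$ shows that ``$S\in\tfstg(\F\res U)$'' is a $\Sigma^1_2$ relation of $S$ and $U$. Hence existence is $\Sigma^1_2$. By Lemma \ref{lem:basic}(b), extensions always restrict to extensions on unattacked sets. Directionality thus says that, for all unattacked $U$, every extension of $\F\res U$ is the restriction of an extension of $\F$. This is $\Pi^1_3$.

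\smallskip\noindent
\emph{The network.} Given a computable tree of triples $\T$, we assemble an AF $\mathcal N$ from countably many units. Number the units, and separately all their ports, computably. Attach to the output $o$ of each unit a chain $o\att r_0\att r_1\att\cdots$ of new arguments. To \emph{wire} the unit to port number $j$, let its $r_{2j+1}$ attack that port. To \emph{feed} unit number $i$ into a gate, wire it to the port $a_i$ of that gate. The units are as follows.
\begin{itemize}
\item For each $n$, switches $X_n$ and $Y_n$, a gate $\bar X_n$ fed by $X_n$, and a gate $\bar Y_n$ fed by $Y_n$.
\item For binary strings $\xi,\eta$ of equal length, a gate $P_{\xi,\eta}$. For each $n<|\xi|$, it is fed by $X_n$ if $\xi(n)=0$ and by $\bar X_n$ otherwise. It is fed by $Y_n$ or $\bar Y_n$ according to $\eta(n)$ in the same way.
\item For each $t\in\nat^{<\nat}$, a gate $M_t$ fed by those $P_{\xi,\eta}$ with $(\xi,\eta,t)\in\T$.
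\item One tester, with $M_t$ wired to its port $u_t$.
\item For each $n$, a gate $Z_n$ fed by the tester and by all $Z_m$ with $m>n$.
\end{itemize}

The wiring has no directed cycle. So the SCCs of $\mathcal N$ are the units and the singletons in the chains. Given a set $S$, call a unit \emph{on} if its output is in $S$. By Lemma \ref{lem:basic}(c), $S$ is a \tfstg{} extension iff two conditions hold. First, each chain argument is in $S$ exactly when its predecessor is not. Second, on each unit, $S$ restricts to a \tfstg{} extension of what remains after deleting the ports wired from units that are on.

Let $x,y\in2^\nat$ record which switches are on in an extension. By Lemma \ref{lem:gate}, a gate is on iff no unit feeding it is on. So $P_{\xi,\eta}$ is on iff $\xi$ and $\eta$ are prefixes of $x$ and $y$, and $M_t$ is on iff $t\notin\T(x,y)$. If the tester were off, then each $Z_n$ would be on iff no later $Z_m$ is on. This is Yablo's contradiction. So the tester is on, and $\T(x,y)$ is well-founded by Lemma \ref{lem:tester}.

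Conversely, suppose that $\T(x,y)$ is well-founded. The two lemmas let us choose extensions on the units in the order listed, with the tester on and all $Z_n$ off. Therefore
\begin{equation}\label{eq:network}
\mathcal N\text{ has an extension with switch values }x,y\iff\T(x,y)\text{ is well-founded.}
\end{equation}

\smallskip\noindent
\emph{Controlling the unattacked sets.} List the arguments of $\mathcal N$ outside the switches $X_n$ as $v_0,v_1,\dots$. Form $\F_\T$ by adding arguments $h_n,k_n$ with the attacks
\[
k_n\att h_n,\qquad h_n\leftrightarrow h_{n+1},\qquad h_n\leftrightarrow v_n.
\]
Each port receives at most one wire, which can be computed from the port. Inspection of the attacks shows that $\F_\T$ is sparse, uniformly in $\T$.

The switches $X_n$ and the singletons $\{k_n\}$ are unattacked SCCs of $\F_\T$; call them \emph{small}. The remaining arguments form one SCC, which every small SCC attacks. So the proper unattacked sets are exactly the unions of small SCCs. Every extension contains all $k_n$, so the first step of the recursion removes all $h_n$. By two applications of Lemma \ref{lem:basic}(c), the extensions of $\F_\T$ are those of $\mathcal N$ with all $k_n$ added. An extension of a union of small SCCs contains its $k_n$ and sets its switches arbitrarily. Hence (\ref{eq:network}) gives
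\begin{align*}
\tfstg(\F_\T)\neq\emptyset&\iff\exists x\,\exists y\ (\T(x,y)\text{ is well-founded}),\\
\tfstg\text{ is directional on }\F_\T&\iff\forall x\,\exists y\ (\T(x,y)\text{ is well-founded}).
\end{align*}
The normal form for $\Pi^1_1$ relations now gives both lower bounds. For the last claim, choose $\T$ so that $x$ is constructible iff $\T(x,y)$ is well-founded for some $y$.\qed
\end{proof}

\section{Discussion}

The failure of directionality in infinite SCC-recursion comes from requiring a verdict on every argument. Once arguments below an infinite regress may stay undecided, existence and directionality return on all AFs, and nothing changes on finite ones. For \stgt{}, none of the criteria considered here is lost. A version of \cft{} that keeps CF-reinstatement must choose between directionality and skepticism adequacy, by Theorem \ref{thm:classification}.

Among the three versions of \cft{} used in that theorem, we propose only \pcf{} for actual use. The semantics $\tau_1$ and $\tau_2$ serve to show that the classification is exact. The semantics \pcf{} is determined by Theorem \ref{thm:canonical}, extends every admissible set, and has the same credulous complexity as admissibility on computable AFs.

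We have not determined the complexity of skeptical acceptance for \pcf{}. Nor do we claim any low complexity for \sstg{}, whose definition still involves the fixed point exploited in Theorem \ref{thm:complexity}. It would be interesting to find a natural well-behaved extension of \stgt{} that avoids this fixed point.

\begin{thebibliography}{99}
\bibitem{AS} Andrews, U., San Mauro, L.: SCC-recursiveness in infinite argumentation (extended version). arXiv:2507.06852 (2025)
\bibitem{ASfin} Andrews, U., San Mauro, L.: Complexity in finitary argumentation (extended version). arXiv:2508.16986 (2025)
\bibitem{ASS} Andrews, U., San Mauro, L., Spoerl, J.: Tenability and weak semantics: modeling non-uniform defense (extended version). arXiv:2605.02024 (2026)
\bibitem{BG03} Baroni, P., Giacomin, M.: Solving semantic problems with odd-length cycles in argumentation. In: ECSQARU (2003)
\bibitem{BG07} Baroni, P., Giacomin, M.: On principle-based evaluation of extension-based argumentation semantics. Artif. Intell. \textbf{171}, 675--700 (2007)
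\bibitem{BGG} Baroni, P., Giacomin, M., Guida, G.: SCC-recursiveness: a general schema for argumentation semantics. Artif. Intell. \textbf{168}, 162--210 (2005)
\bibitem{Baumann} Baumann, R.: Splitting an argumentation framework. In: LPNMR (2011)
\bibitem{BBU} Baumann, R., Brewka, G., Ulbricht, M.: Revisiting the foundations of abstract argumentation: semantics based on weak admissibility and weak defense. In: AAAI (2020)
\bibitem{BS} Baumann, R., Spanring, C.: A study of unrestricted abstract argumentation frameworks. In: IJCAI (2017)
\bibitem{BT} Bodanza, G.A., Tohm\'e, F.A.: Two approaches to the problems of self-attacking arguments and general odd-length cycles of attack. J. Appl. Log. \textbf{7}, 403--420 (2009)
\bibitem{Dung} Dung, P.M.: On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. Artif. Intell. \textbf{77}, 321--357 (1995)
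\bibitem{DG} Dvo\v r\'ak, W., Gaggl, S.A.: Stage semantics and the SCC-recursive schema for argumentation semantics. J. Log. Comput. \textbf{26}, 1149--1202 (2016)
\bibitem{vF} van Fraassen, B.C.: Singular terms, truth-value gaps, and free logic. J. Philos. \textbf{63}, 481--495 (1966)
\bibitem{GW} Gaggl, S.A., Woltran, S.: The cf2 argumentation semantics revisited. J. Log. Comput. \textbf{23}, 925--949 (2013)
\bibitem{Jech} Jech, T.: Set Theory, 3rd edn. Springer (2003)
\bibitem{XL} Xu, J., Luo, J.: Complexity of grounded semantics and preferred semantics in finitary argumentation frameworks. arXiv:2610.12008 (2026)
\bibitem{Yablo} Yablo, S.: Paradox without self-reference. Analysis \textbf{53}, 251--252 (1993)
\end{thebibliography}

\appendix

\section{Details of Section \ref{sec:background}}\label{app:background}

\begin{proof}[of Lemma \ref{lem:basic}]
(a) Each member of $W$ has a path within $W$ to each of its attackers in $S$. So $\Gamma_S(A\sm W)\subseteq A\sm W$, and $\Delta_S\cap W=\emptyset$. For the second claim, let $s\in S$ attack $c\in C$. Since $c\notin\Gamma_S(\Delta_S)$, some path from $c$ to $s$ avoids $\Delta_S$. Hence $s\in C$.

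(b) Let $\Gamma'$ be the operator of $S\cap B$ in $\F\res B$. Suppose that $s\in S$ attacks $a\in B$. Then $s\in B$. A path from $a$ to $s$ that avoids $D_0$ closes up to a cycle, so it stays in $B$. Therefore
\[
\Gamma_S(D)\cap B=\Gamma'(D\cap B)\qquad\text{whenever }D\supseteq D_0.
\]
Since $D_0\subseteq\Delta_S$, iterating $D\mapsto D_0\cup\Gamma_S(D)$ from $D_0$ leads to $\Delta_S$. The intersections of the stages with $B$ are the stages of the iteration of $\Gamma'$ from $\emptyset$. This proves the first claim. The second follows because every $S$-component lies in an SCC of $\F\res{A\sm D_0}$. For unattacked $B$, take $D_0=\emptyset$.

(c) Either side implies that $S$ is conflict-free. For each SCC $X$ we have $\Gamma_S(\emptyset)\cap X=D_S(X)$. Apply (b) with $D_0=\Gamma_S(\emptyset)$ and $B=X\sm D_S(X)$. It shows that the two sides impose the same conditions on the same components.\qed
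\end{proof}

\section{Details of Section \ref{sec:properties}}\label{app:properties}

Let $\G\sqsubseteq\F$. The two AFs have the same naive sets, and every unattacked set of $\F$ is unattacked in $\G$. We need two further facts.
\begin{enumerate}
\item[(i)] If the AFs are finite, then $\cft(\G)\subseteq\cft(\F)$. This is due to Baroni and Giacomin \cite{BG07}; see also \cite[Appendix C]{AS}.
\item[(ii)] $\gr(\F)\subseteq\gr(\G)$. Indeed, $\gr(\G)$ is admissible in $\G$, so it attacks the same arguments in both AFs. Any argument that it defends in $\F$ is thus defended by it in $\G$, and so belongs to it.
\end{enumerate}

\subsection*{Giving up directionality}

Let $\tau_1(\F)$ consist of the naive sets $S\supseteq\gr(\F)$ such that $S\cap U\in\cft(\F\res U)$ for every finite unattacked $U$.

\begin{proposition}
The semantics $\tau_1$ is a version of \cft{} satisfying I, WR, CF, ES and WS.
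\end{proposition}

\begin{proof}
Enlarge a \pcf{} extension to a naive set. On each finite unattacked $U$, the extension already restricts to a \cft{} extension, which is naive in $\F\res U$. So these restrictions do not change, and the enlarged set belongs to $\tau_1(\F)$. This gives existence, and also $\cft(\F)\subseteq\tau_1(\F)$ for finite $\F$. Taking $U=A$ gives the reverse inclusion. An infinite strongly connected AF has empty grounded extension and no nonempty finite unattacked set, so $\tau_1=\na$ there.

WR holds by definition. I and CF hold because all extensions are naive. If $\G\sqsubseteq\F$, then (i) and (ii) give $\tau_1(\G)\subseteq\tau_1(\F)$, which implies ES and WS.\qed
\end{proof}

\subsection*{Giving up CF-reinstatement and weak adequacy}

Let $U_0(\F)$ be the union of all finite unattacked sets and all unattacked SCCs. Let $J(\F)$ consist of the arguments $a$ that do not attack themselves, but whose attackers, and whose targets within the SCC of $a$, all attack themselves. Put
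\[
M(\F)=U_0(\F)\cup\gr(\F)\cup J(\F),\qquad\tau_2(\F)=\{S\cap M(\F):S\in\pcf(\F)\}.
\]

\begin{proposition}
The semantics $\tau_2$ is a version of \cft{} satisfying I, WR, D and ES.
\end{proposition}

\begin{proof}
If $\F$ is finite or strongly connected, then $U_0(\F)=A$. So $\tau_2$ is a version of \cft{} by Theorem \ref{thm:pcf}, and it inherits WR.

Let $S\in\pcf(\F)$ and $a\in J(\F)$. The set $\{a\}$ has no challenger, so it is shielded. The set $S$ does not attack $a$, and by (P4), $a$ does not attack $S$. By (P1) and maximality, $a\in S$. So every $\tau_2$ extension is the union of $\gr(\F)\cup J(\F)$ with its restriction to $U_0(\F)$. That restriction is a \pcf{} extension of $\F\res{U_0(\F)}$, and I follows.

Membership of $a$ in each of $U_0(\F)$, $\gr(\F)$ and $J(\F)$ depends only on the subframework of arguments with a path to $a$. Hence $M(\F\res U)=M(\F)\cap U$ for unattacked $U$, and $\tau_2$ inherits D.

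For ES, let $\G\sqsubseteq\F$ and $a\in\bigcap\tau_2(\F)$. We have $J(\F)\subseteq J(\G)$, and $\gr(\F)\subseteq\gr(\G)$ by (ii). So we are done if $a\in J(\F)\cup\gr(\F)$.

Suppose that $a$ lies in an unattacked SCC $X$ of $\F$. By D, it belongs to every naive extension of $\F\res X$. So it does not attack itself, and every member of $X$ in conflict with it does attack itself. Thus $a\in J(\F)$.

In the remaining case, $a$ lies in a finite unattacked set $U$ of $\F$. By D, it belongs to every member of $\cft(\F\res U)$, and by (i), to every member of $\cft(\G\res U)$. Applying D in $\G$ gives $a\in\bigcap\tau_2(\G)$.\qed
\end{proof}

\end{document}
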